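# THE CONTINUUM-ARMED BANDIT PROBLEM: SUMMABLE LEARNING LOSS AND BOTH OPTIMAL ENVELOPES ON ONE SAMPLE PATH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning loss $L_n$ of a bandit whose arms form the cube $[0,1]^d$ and whose mean reward is a fixed Hölder function of exponent $\alpha$. With $D=d/\alpha$, the minimax rate is $n^\gamma$, where $\gamma=(D+1)/(D+2)$. We construct a scheme for which $\sum_n L_n/n^{1+\gamma}$ has bounded moments of all orders, uniformly over each Hölder ball. Thus $L_n=o(n^\gamma)$ almost surely and in $L^p$ for every mean reward. A second scheme keeps this series almost surely finite and, on the same sample path, has $L_n\le n^{\theta+o(1)}$ infinitely often, where $\theta=(D+1)^2/((D+1)^2+4D)<\gamma$. Neither envelope can be improved. We also determine the exact trade-off between the exponent of the lower envelope and that of the moments.

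**Key words.** bandit problems, continuous arms, certainty equivalence with forcing, learning loss, almost sure rates

**AMS subject classifications.** 93E35, 62L05, 60F15, 60F25

## 1. Introduction.

This paper concerns the bandit problem with arms in $[0,1]^d$ and a mean reward $m$ that is Hölder continuous with exponent $\alpha\in(0,1]$. Throughout,
$$D=\frac d\alpha,\qquad \gamma=\frac{D+1}{D+2},\qquad \theta=\frac{(D+1)^2}{(D+1)^2+4D}.$$
Agrawal [1, Cor. 5.2] treated $d=1$. His scheme needs only $\alpha$, and its learning loss satisfies $L_n=o(n^{(2\alpha+1)/(3\alpha+1)+\eta})$ almost surely and in $L^p$, for every $m$ and $\eta>0$. Kleinberg [9] reduced the expected loss to $n^\gamma$ times a logarithmic factor and showed that the exponent cannot be lowered. Running the policy of Audibert and Bubeck [2] on a grid removes the logarithm; see Hadiji [8, Prop. 1] and Ozaki and Liu [12, App. A.4].

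Faster rates are known when the near-optimal sets of $m$ satisfy further conditions [3], [5], [10]. The closest work to ours is that of Potfer and Perchet [13], who bound the expected loss by $\log n$ times an integral involving $\max m-m$. As far as we know, the best bound available for every function in the class is $O(n^\gamma)$.

We return to the formulation of [1], in which $m$ is fixed and one scheme runs forever, and go below this bound without further assumptions on $m$ or the noise.

* Our first scheme makes $\sum_nL_n/n^{1+\gamma}$ bounded in every $L^p$. It is therefore minimax in order, and $L_n=o(n^\gamma)$ almost surely and in $L^p$ for every $m$ (Theorem 5.1).
* Our second scheme retains the almost sure conclusions and also has $\liminf_n\log L_n/\log n\le\theta$ almost surely (Theorem 5.3). This exponent can be made to adapt to unknown additional smoothness (Corollary 5.4).
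* The $o(n^\gamma)$ bound, the summability, and the exponent $\theta$ are sharp. The second scheme has larger moments than the first, and the increase in their exponent is the least possible (Theorems 5.5 and 5.6).

For Lipschitz rewards on an interval, the bound of [1] is $n^{3/4+\eta}$ and the minimax rate is $n^{2/3}$. Here a single scheme has, almost surely, $L_n=o(n^{2/3})$, and also $L_n\le n^{1/2+o(1)}$ infinitely often. Our schemes use only $d$ and $\alpha$. Unlike those of [1], they are randomized.

Several ingredients are borrowed. We use certainty equivalence with forcing as in [1], successive elimination [7], randomly drawn arms [4], [15], and progressively finer cells [5], [10]. The randomized choice between rehearsing a risky action and taking it is inspired by the fireworks argument of computability theory [14]. The lower bounds use the nested construction of [9], [10] and changes of measure like those in [8], [11], [13]. For finitely many arms, a separation between almost sure and expected loss was shown by Cowan and Katehakis [6].

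Section 2 fixes the model. Section 3 constructs the learning scheme, and §4 studies searches on a smaller budget. Section 5 assembles the control schemes and states the lower bounds, whose proofs are in the appendix.

## 2. The problem.

At time $n$ a control $U_n\in[0,1]^d$ is chosen from past observations and independent randomization. The reward is $Y_n=m(U_n)+W_n$, and its conditional law given the past depends only on $U_n$. As in [1], there are unknown $\varsigma,s_0>0$ such that
$$E[e^{sW_n}\mid U_n=u]\le e^{\varsigma^2s^2/2}\qquad\text{for all }u\text{ and }|s|\le s_0 .$$
Let $\mathcal H(L)$ be the class of functions with $|m(u)-m(v)|\le L\|u-v\|_\infty^\alpha$, and let $\mathcal H=\bigcup_L\mathcal H(L)$. We assume $m\in\mathcal H(L)$ for an unknown $L\ge1$. By rescaling and chaining, this covers the uniformly locally Lipschitz functions of [1]. Put
$$m^*=\max m,\qquad g=m^*-m,\qquad L_n=\sum_{t=1}^n g(U_t).$$
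The *loss* of any collection of steps is the sum of $g(U_t)$ over those steps.

Let $V(x)$ be the volume of $\{g\le x\}$. We have $g\le L$, and considering a cube that contains a maximizer gives
$$V(x)\ge\min\{1,(x/L)^D\}.\tag{1}$$
For an adaptive procedure that stops after at most $N\ge1$ steps,
$$P\Big(\Big|\sum W_t\Big|\ge x\sqrt N\Big)\le 2e^{\varsigma^2s_0^2/2}e^{-s_0x}.\tag{2}$$
This follows by stopping the exponential supermartingales with $s=\pm s_0/\sqrt N$.

Until the appendix, positive constants $C,c$ may depend on $d,\alpha,L,\varsigma,s_0$ and on fixed exponents such as $p$, but not otherwise on $m$. Events indexed by $i$ are *negligible* if, in this uniform sense, their probabilities are $O(2^{-Ai})$ for every $A$. A variable that is bounded by $C2^{Ci}$ and vanishes outside a negligible event has $L^p$ norm $O(2^{-Ai})$ for every $A$. We use the slack factor
$$\omega_i=2^{\lceil\sqrt i\,\rceil}.$$
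It is $2^{o(i)}$ and exceeds every power of $i$ eventually. Probabilities of order $2^{Ci}e^{-c\omega_i}$ are negligible. Ties are resolved by a fixed measurable rule.

## 3. The learning scheme.

The scheme works in epochs, starting from an arbitrary point $U_0^*$. Epoch $i\ge1$ produces an estimate $U_i^*$ and a number $\rho_i$ that will determine how long the estimate is used. Within the epoch write
$$\epsilon=2^{-i},\qquad\omega=\omega_i,\qquad M=\omega^4\epsilon^{-2}.$$
Each point of the epoch has its own fresh sequence of rewards. Let $\bar Y_s(u)=m(u)+\bar W_s(u)$ be the average of the first $s$ of them.

*Pilot.* Take $U_{i-1}^*$ and $\omega^6$ independent uniform points. In round $s=1,\dots,M$, sample each remaining point once, and discard those whose average is more than $4\omega/\sqrt s$ below the largest. Let $\lambda_i$ be the largest average in round $M$, and let $\hat m(u)$ be the last average observed at $u$. Set
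$$\hat x(u)=\frac{(\lambda_i-\hat m(u))_+}{\epsilon},\qquad \rho_i=\frac1\omega+\frac1{\omega^6}\sum_u(1+\hat x(u))^{-1/2},$$
where the sum is over the uniform points. Thus $1/\omega\le\rho_i\le2$.

*Screening.* Draw $\lceil\epsilon^{-D}\rceil$ further independent uniform points. Sample each one $M$ times, unless it is rejected earlier. A point is rejected at the first $s\in\{1,2,4,\dots,M/2\}$ for which
$$\bar Y_s(u)<\lambda_i+\epsilon\big(2-(s\epsilon^2)^{-2/3}\big).$$

*Estimate.* Let $U_i^*$ maximize $\bar Y_M$ among all points of the epoch that were sampled $M$ times.

Let $\Lambda_i$ be the loss of the pilot and the screening, and define
$$Z_i=2^ig(U_i^*),\qquad H_i=\int(1+2^ig(u))^{-1/2}\,du,$$
$$q_i=\inf\{x\ge0:V(x)\ge\omega_i^{-5}\},\qquad w_i=\min\{1,2^iq_i\}.$$
The sequence $H_i\in(0,1]$ is nonincreasing. We have $V(q_i)\ge\omega_i^{-5}$, while $\{g<q_i\}$ has volume at most $\omega_i^{-5}$.

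**THEOREM 3.1.** *Outside negligible events,*
$$\tfrac12(H_i+\omega_i^{-1})\le\rho_i\le6(1+Z_{i-1})(H_i+\omega_i^{-1}),\tag{3}$$
$$Z_i\le(1+Z_i)w_i+2\omega_i^{-1}.\tag{4}$$
*Moreover, for every $p\ge1$,*
$$\|Z_i\|_p\le C,\qquad \|\Lambda_i\|_p\le C\,2^{(D+1)i}\big(H_{i-1}-H_i+\omega_i^{-1}\big).\tag{5}$$

*Proof.* We may take $p\ge2$. Write $x=g(u)/\epsilon$, and let $z\le2Z_{i-1}$ be the least value of $x$ among the pilot points. Let $\mathcal P_i$ be the event that:

* $|\bar W_s(u)|\le\omega/\sqrt s$ for all pilot points and all $s\le M$;
* $z\epsilon\le q_i$;
* the average of $(1+x)^{-1/2}$ over the uniform pilot points is within $1/\omega$ of $H_i$.

Its complement is negligible, by (2), the bound $(1-\omega^{-5})^{\omega^6}\le e^{-\omega}$, and Hoeffding's inequality.

On $\mathcal P_i$ a best pilot point is never discarded, so
$$|\lambda_i-(m^*-z\epsilon)|\le\epsilon/\omega.\tag{6}$$
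A point discarded in round $s$ has $(x-z)\epsilon\ge2\omega/\sqrt s$. Every pilot point therefore satisfies $|\hat x-(x-z)|\le(x-z)/2+1$. It follows that
$$1+\hat x\le2(1+x),\qquad 1+x\le3(1+z)(1+\hat x),$$
which gives (3).

A point that survives round $s$ has $(x-z)\epsilon\le6\omega/\sqrt s$. Hence on $\mathcal P_i$ the loss of the pilot is at most
$$(\omega^6+1)(Mz\epsilon+L+6\omega\sqrt M)\le C(1+z)\epsilon^{-D-1}/\omega.\tag{7}$$

Outside a further negligible event, every screened point has $|\bar W_M|\le\epsilon/\omega$. Then $Z_i\le x+2/\omega$ for every point sampled $M$ times. In particular $Z_i\le z+2/\omega\le 2^iq_i+2/\omega$, which gives (4).

We next bound the tail of $Z_i$. Let $a\ge6$. Outside the negligible events above, $Z_i>3a$ implies that $z>2a$ and that all screened points with $x\le a$ are rejected. By (1), the probability that no such point is drawn is at most $e^{-(a/L)^D}$. Otherwise condition on the pilot and on the positions of the screened points, and consider the first such point. Put $\nu=s\epsilon^2$. By (6), its rejection at $s$ requires
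$$\bar W_s<\epsilon(3+x-z-\nu^{-2/3})\le-\epsilon(a/2+\nu^{-2/3}).$$
Since $a\nu^{1/2}+\nu^{-1/6}\ge a^{1/4}$, (2) bounds the probability of rejection by
$$C\sum_{\nu\in2^{\mathbb Z}}e^{-c(a\nu^{1/2}+\nu^{-1/6})}\le Ce^{-ca^{1/4}}.$$
As $Z_i\le L2^i$ always, the first part of (5) follows.

Finally, condition on a pilot in $\mathcal P_i$. The losses $\xi_1,\xi_2,\dots$ of the screened points are then i.i.d. Consider a point with $x\ge z$, put $y=1+x-z$, and let $N$ be its number of samples. Passing the test at $s$ requires $\bar W_s\ge\epsilon(y-\nu^{-2/3})$, and the right side is at least $\epsilon y/2$ once $\nu y^{3/2}\ge2^{3/2}$. So for all powers of two $s$,
$$P(N>s\mid u)\le C\exp\big(-c(s\epsilon^2y^{3/2})^{1/2}\big).$$
Since $(1+x)/(1+z)\le y\le2L/\epsilon$, the conditional $L^p$ norm of $N$ is at most $C\epsilon^{-2}y^{-3/2}$. That of the loss at $u$ is thus at most
$$C\epsilon^{-1}(1+z)^{3/2}\,x(1+x)^{-3/2}.$$
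The points with $x<z$ occupy volume at most $\omega^{-5}$, and each has loss at most $\omega^4z/\epsilon$. Also,
$$x(1+x)^{-3/2}\le4\big[(1+x/2)^{-1/2}-(1+x)^{-1/2}\big].$$
Consequently, given the pilot,
$$E\xi_1\le C\epsilon^{-1}(1+z)^{3/2}(H_{i-1}-H_i+\omega^{-1}),\qquad\|\xi_1\|_p\le C\epsilon^{-1}(1+z)^{3/2}\omega^4.$$
Apply the Marcinkiewicz–Zygmund inequality $\|\sum_{k\le K}(\xi_k-E\xi_k)\|_p\le C\sqrt K\|\xi_1\|_p$ with $K=\lceil\epsilon^{-D}\rceil$, and note that $\sqrt K\omega^4\le CK/\omega$. Add (7) and use the moments of $z\le2Z_{i-1}$. Since $\Lambda_i\le C2^{Ci}$ always, this proves the second part of (5). □

The bounds just obtained are summable in the following sense.

**LEMMA 3.2.** *We have*
$$\sum_{i\ge1}\frac{H_{i-1}-H_i}{H_{i-1}^\gamma}\le\frac1{1-\gamma},\qquad\sum_{i\ge1}w_iH_i^{1-\gamma}\le C.$$

*Proof.* The first sum is at most $\int_0^1x^{-\gamma}dx$, as in the Abel–Dini theorem. For the second, splitting the integral that defines $H_i$ at $g=q_l$ gives
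$$H_i\le\omega_l^{-5}+\min\{1,(2^{i-l}w_l)^{-1/2}\}.$$
Fix $k\ge0$, and list as $i_1<i_2<\cdots$ the indices with $2^{-k-1}<w_i\le2^{-k}$. For $i=i_s$ choose $l=i_{\lceil s/2\rceil}$. Then
$$H_{i_s}\le\omega_{\lceil s/2\rceil}^{-5}+\min\{1,2^{(k+1)/2-(s-1)/4}\}.$$
Thus $\sum_sH_{i_s}^{1-\gamma}\le C(k+1)$. Multiply by $2^{-k}$ and sum over $k$. □

## 4. Trials on a limited budget.

A *trial* tries to find a much better point than $U_i^*$ at a loss below $2^{(D+1)i}$. It relies on a guess about the volumes $V(2^{-j})$, and a wrong guess can be expensive. We show that for every $m$, some guess from a countable list is eventually always cheap and succeeds infinitely often.

Fix $r\ge(D+1)^2/(4D)$, so that $r\ge1$. A *type* is a pair of rationals $(\eta,\beta)$ with $0<\eta\le1$ and $-\eta<\beta\le D$. For a type and an epoch $i$, put $\omega=\omega_i$ and
$$B=B_i=2+2^{(D+1)i}\omega^{-4},\qquad X=\Big\lceil\frac{\log_2B}{r+2\eta}\Big\rceil,$$
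$$K=\lceil2^{(\beta+\eta)X}\rceil,\qquad f(j)=j\big(\beta-\eta\ln(X/j)\big).$$
Let $A_0$ consist of $U_i^*$ and $K$ independent uniform points. Round $j=1,\dots,X$ runs as follows.

1. Partition $[0,1]^d$ into $\lceil2^{j/\alpha}\rceil^d$ equal cubic cells. A cell is *occupied* if it meets $A_{j-1}$.
2. Abort the trial if $|A_{j-1}|>1+K2^{-f(j)}$, or if more than $B2^{-j}$ cells are occupied.
3. In each occupied cell, sample one point of $A_{j-1}$ exactly $4^j$ times. The average is the score of all points of $A_{j-1}$ in that cell.
4. Let $A_j$ consist of the points whose score is within $5\omega2^{-j}$ of the largest.

If no abort occurs, use one point of $A_X$ for $\lfloor B2^X\rfloor$ further steps. The trial is then *complete*. Let $j^*$ be the number of rounds in which sampling took place. The length of the trial is at most
$$3B2^{j^*}\le6B^{1+1/r}\le6B^2.\tag{8}$$

Let $n_j$ count the uniform points of $A_0$ with $g\le2^{-j}$. Call the trial *regular* if every average in each round $j$ is within $\omega2^{-j}$ of its mean, and
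$$n_j\le2KV(2^{-j})+\omega,\qquad KV(2^{-j})\le2n_j+\omega\qquad(|j|\le X).\tag{9}$$
By Chernoff's bound, each inequality in (9) fails with probability at most $e^{-\omega/2}$. Together with (2), this shows that irregularity is negligible, uniformly in the type and in $U_i^*$.

**LEMMA 4.1.** *Suppose $\omega\ge L$, and let $g_0=\min_{A_0}g$. In a regular trial, for $0\le j\le j^*$,*
$$A_0\cap\{g\le g_0+2^{-j}\}\subset A_j\subset\{g\le g_0+9\omega2^{-j}\}.\tag{10}$$
*The sum of $g(U_t)-g_0$ over the trial is at most $27X\omega B$.*

*Proof.* For $j=0$, (10) follows from $g\le L$. In round $j$ every score is within $(\omega+L)2^{-j}\le2\omega2^{-j}$ of the mean reward of its point, so (10) follows by induction. Each round contributes at most $B2^j\cdot18\omega2^{-j}$ to the sum, and the final steps contribute at most $9\omega B$. □

**THEOREM 4.2.** *For every $m\in\mathcal H$ and rational $\eta\in(0,1]$, there are a type $(\eta,\beta)$ and a deterministic infinite set $I$ of epochs with the following properties. For all sufficiently large $i$, a regular trial of this type has loss at most $\omega_i^2B_i$. For $i\in I$, a regular trial of this type is complete.*

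*Proof.* Define
$$\phi(j)=-\log_2V(2^{-j}),\qquad\Psi(N)=\min_{1\le j\le N}\Big\{\frac{\phi(j)}j+\eta\ln\frac Nj\Big\},\qquad\beta^*=\limsup_{N\to\infty}\Psi(N).$$
By (1), $0\le\beta^*\le D$. Put $\zeta=\eta/(2D+2)$ and $\delta=\eta\ln(1+\zeta)\le\eta/4$, and choose a rational $\beta\in(\beta^*-\delta,\beta^*)$. Note that $X$ is of order $i$ and $\log\omega=o(X)$. All error terms below are deterministic and uniform in $j$.

We claim that, for large $i$, a regular trial satisfies
$$j^*=0\quad\text{or}\quad g_0\le2^{-j^*}.\tag{11}$$
Suppose not. Then $n_j=0$ for $j^*\le j\le X$. For $1\le j\le j^*$, (10) and the first abort test give $n_j\le|A_{j-1}|\le1+K2^{-f(j)}$. Since $K2^{-f(j)}\ge1$, (9) yields
$$\phi(j)\ge f(j)-o(X)\quad(1\le j\le X),\qquad\phi(X)\ge(\beta+\eta)X-o(X).$$
Let $N=\lfloor(1+\zeta)X\rfloor$, and consider the terms of the minimum $\Psi(N)$.

* If $j\le e^{-(D+1)/\eta}X$, the term is at least $D+1$.
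* If $e^{-(D+1)/\eta}X<j\le X$, it is at least $\beta+\eta\ln(N/X)-o(1)=\beta+\delta-o(1)$.
* If $X<j\le N$, monotonicity of $\phi$ makes it at least $(\beta+\eta)/(1+\zeta)-o(1)\ge\beta+\eta/2-o(1)$.

Thus $\Psi(N)\ge\beta+\delta-o(1)$. This is impossible for large $i$ because $\beta+\delta>\beta^*$, so (11) holds. By (8) and Lemma 4.1, the loss is at most $3B+27X\omega B\le\omega^2B$ for large $i$.

We turn to completeness. For $N\le N'$ we have $\Psi(N)\ge\Psi(N')-\eta\ln(N'/N)$. As a function of $i$, $X$ tends to infinity with bounded increments. Hence, with $\kappa=(\beta^*-\beta)/2$, there are infinitely many $i$ for which $\Psi(X)\ge\beta+\kappa$, that is,
$$\phi(j)\ge f(j)+\kappa j\qquad(1\le j\le X).\tag{12}$$
Take a large such $i$, and suppose that a regular trial aborts in round $j$, so that $j^*=j-1$. By (10) and (11), or by $g\le L$ if $j=1$, every occupied cell lies in $\{g\le21\omega2^{-j}\}$.

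Put $k=5+\log_2\omega=o(X)$ and $v=V(2^{k-j})$. Then
$$v\le2^{-f(j)-\kappa j+o(X)}.$$
For $j>k$ this follows from (12) and the uniform continuity of $x\ln x$ on $[0,1]$. For $j\le k$ it follows from $v\le1$. By (9) and a comparison of volumes, the number $Q$ of occupied cells satisfies
$$Q\le|A_{j-1}|\le1+\omega+2Kv,\qquad Q\le2^{d+Dj}v.\tag{13}$$

If $f(j)\le0$, the first test cannot cause an abort. If $f(j)>0$, then $j\ge e^{-D/\eta}X$ and $K2^{-f(j)}\ge2^{\eta X}$. Hence $\omega+2Kv=o(K2^{-f(j)})$, and again the first test is passed.

For the second test put $x=j/X$ and $\beta'=\beta+\eta$. Since $x(1-\ln x)\le1$, we have $f(j)\ge(\beta'x-\eta)X$. So (13) gives
$$\frac{\log_2(Q2^j)}X\le\max\{1,\;x+\min(\beta',Dx)-\beta'x+\eta\}+o(1).$$
Now $\min(\beta',Dx)\le x\beta'+(1-x)Dx$, and
$$x+Dx(1-x)\le\frac{(D+1)^2}{4D}\le r.$$
Therefore $Q2^j\le2^{(r+\eta+o(1))X}<B$. The second test is passed too, contradicting the abort. □

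## 5. The adaptive control schemes.

The *basic scheme* runs the epochs of §3 in order. After epoch $i$ it uses $U_i^*$ for
$$\tau_i=\lceil\rho_i2^{(D+2)i}\rceil$$
steps. Since $\gamma(D+2)=D+1$, we always have
$$\tau_i^{\gamma}\ge2^{(D+1)i}/\omega_i.\tag{14}$$

**THEOREM 5.1.** *For the basic scheme and every $L$ and $p\ge1$,*
$$\sup_{m\in\mathcal H(L)}\Big\|\sup_n\frac{L_n}{n^\gamma}+\sum_{n\ge1}\frac{L_n}{n^{1+\gamma}}\Big\|_p<\infty.$$
*For every $m\in\mathcal H$, $L_n=o(n^\gamma)$ almost surely and in $L^p$.*

*Proof.* Let $S=\sum_tg(U_t)t^{-\gamma}$ and $\tau_0=1$. Epoch $i$ takes place at times $t\ge\tau_{i-1}$. The sum of $t^{-\gamma}$ over any $\tau$ distinct times is at most $\tau^{1-\gamma}/(1-\gamma)$. As $(1-\gamma)(D+2)=1$,
$$S\le\sum_i\Lambda_i\tau_{i-1}^{-\gamma}+C\sum_iZ_i\rho_i^{1-\gamma}.$$
The terms with $i=1$ are bounded. For $i\ge2$, Theorem 3.1 and Hölder's inequality give
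$$\|\Lambda_i\tau_{i-1}^{-\gamma}\|_p\le C\Big(\frac{H_{i-1}-H_i}{H_{i-1}^\gamma}+\omega_i^{\gamma-1}\Big),\qquad\|Z_i\rho_i^{1-\gamma}\|_p\le C\big(w_iH_i^{1-\gamma}+\omega_i^{\gamma-1}\big).$$
By Lemma 3.2, $\|S\|_p\le C$.

We have $L_n/n^\gamma\le S$, and exchanging sums gives $\sum_nL_nn^{-1-\gamma}\le(1+1/\gamma)S$. Kronecker's lemma shows that $L_n/n^\gamma\to0$ almost surely. Dominated convergence gives the same in $L^p$. □

We now insert trials. The type supplied by Theorem 4.2 is unknown, and we can afford only finitely many expensive trials. We therefore test each type on old epochs, where a test is cheap at the current time scale.

Fix $b\in[\theta,\gamma]$ and put $r=b/(1-b)$, so that $r\ge(D+1)^2/(4D)$. Enumerate the types as $h=1,2,\dots$. Let $R=\lceil2D+2\rceil$, and let *block* $k\ge0$ consist of the epochs $R^k\le i<R^{k+1}$. The scheme $\pi_b$ is the basic scheme with two kinds of insertions, whose observations the basic scheme ignores.

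*Rehearsals.* Just before block $k\ge3$, put $i'=R^k-1$. For each type $h\le k-2$ and each epoch $i$ of block $k-2$, run a fresh copy of the corresponding trial, using the stored point $U_i^*$. *Flag* this rehearsal if the sum of $\lambda_{i'}-Y_t$ over its steps exceeds $2\omega_i^2B_i$. Let $F(h,k)$ count the blocks $l\le k-2$ for which some rehearsal of type $h$ was flagged.

*Executed trials.* Let $\Xi_{h,k}$ be independent and uniform on $[0,1]$. A type $h\le k$ is *active* in block $k$ if $\Xi_{h,k}\le2^{-h-F(h,k)}$. For each epoch $i$ of the block, after the $\tau_i$ uses of $U_i^*$, execute one trial of every active type. There are at most $i$ such trials.

Call a trial or rehearsal for epoch $i$ *costly* if its loss exceeds $3\omega_i^2B_i$.

**LEMMA 5.2.** *Almost surely, only finitely many executed trials are costly. For a type and a set $I$ as in Theorem 4.2, the trial of that type is almost surely executed at infinitely many epochs of $I$.*

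*Proof.* The system is memoryless. We may therefore generate the basic scheme first, and then generate every trial and rehearsal from its own independent randomness, whether or not it is executed. The $\Xi_{h,k}$ are independent of all these objects.

A rehearsal for epoch $i$ has $Ri\le i'$, so
$$B_i\le C2^{i'/2}.\tag{15}$$
By (5), (6), and the Borel–Cantelli lemma, $|\lambda_{i'}-m^*|=O(i'2^{-i'})$ almost surely. By (2) and (8), the noise sum of the rehearsal has absolute value at most $\sqrt6\,\omega_iB_i$ outside a negligible event. Hence, with finitely many exceptions in total, the statistic of a rehearsal is within $\omega_i^2B_i$ of its loss. Apart from these exceptions, costly rehearsals are flagged and rehearsals with loss at most $\omega_i^2B_i$ are not.

For $h\le k$, let $J_{h,k}$ indicate that some trial of type $h$ for block $k$ is costly, whether or not it is executed. Define $J'_{h,k}$ in the same way for the rehearsals of that block, and put $F'(h,k)=\sum_{h\le l\le k-2}J'_{h,l}$. Given the basic scheme, $J_{h,k}$ and $J'_{h,k}$ have the same law and are independent of $F'(h,k)$. For each integer $A\ge0$, therefore,
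$$E\sum_{h\le k}J_{h,k}\,\mathbf 1\{\Xi_{h,k}\le2^{A-h-F'(h,k)}\}\le\sum_h2^{A-h}\,E\sum_{k\ge h}J'_{h,k}2^{-F'(h,k)}\le3\cdot2^A.$$
The last step holds because $F'(h,k)\ge(s-2)_+$ at the $s$th block with $J'_{h,k}=1$. Almost surely there is a finite $A$ such that $F\ge F'-A$ for all $h,k$. This proves the first assertion.

For the type of Theorem 4.2, almost surely only finitely many rehearsals are flagged, so $F(h,k)$ is bounded in $k$. Infinitely many blocks meet $I$, and along these blocks $\liminf_k\Xi_{h,k}=0$ almost surely. This proves the second assertion. □

**THEOREM 5.3.** *Let $b\in[\theta,\gamma]$. Under $\pi_b$, for every $m\in\mathcal H$, almost surely*
$$\sum_n\frac{L_n}{n^{1+\gamma}}<\infty,\qquad L_n=o(n^\gamma),\tag{16}$$
*and*
$$\liminf_{n\to\infty}\frac{\log L_n}{\log n}\le b.\tag{17}$$
*Moreover, $\sup_{m\in\mathcal H(L)}\|L_n\|_p=O(n^a)$ for all $L$, all $p\ge1$, and all $a>1-b/(D+1)$.*

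*Proof.* Consider again $S=\sum_tg(U_t)t^{-\gamma}$. Insertions only delay the steps of the basic scheme, so their contribution remains bounded in $L^p$. By (8) and (15), the rehearsals following epoch $i'$ take at most $Ci'^22^{i'}$ steps. By (14), the total contribution of all rehearsals is bounded by a constant. The executed trials of epoch $i$ that are not costly contribute at most
$$3i\,\omega_i^2B_i\,\tau_i^{-\gamma}\le Ci/\omega_i,$$
which is summable. By Lemma 5.2, $S<\infty$ almost surely, and (16) follows as before.

Next, (5) shows that $\Lambda_i+2^{-i}Z_i\tau_i$ has $L^2$ norm at most $C2^{(D+1)i}$. By the Borel–Cantelli lemma it is almost surely $O(i2^{(D+1)i})$. With the preceding bounds on insertions, the entire loss through the trials of epoch $i$ is thus at most $B_i^{1+o(1)}$.

Fix a rational $\eta\in(0,1]$. By Theorem 4.2 and Lemma 5.2, infinitely many complete trials of some type $(\eta,\beta)$ are executed. At the end of such a trial, $n\ge B_i^{1+1/(r+2\eta)}$. Therefore
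$$\liminf_n\frac{\log L_n}{\log n}\le\frac{r+2\eta}{1+r+2\eta}\quad\text{almost surely}.$$
Letting $\eta\to0$ gives (17).

For the last assertion we may assume $a<1$. Note that $a>\gamma$, since $b\le\gamma$. It suffices to bound $\sum_tg(U_t)t^{-a}$ in $L^p$, and only the executed trials remain to be treated. The irregular ones, and those with $\omega_i<L$, contribute a bounded amount by (8). For any other trial $g_0\le2^{-i}Z_i$, so by Lemma 4.1 and (8) its contribution is at most
$$27X\omega_iB_i\tau_i^{-\gamma}+C2^{-i}Z_iB_i^{(1-a)/b}.$$
The first term is at most $Ci\omega_i^{-2}$. The second decays geometrically in $L^p$, because $(D+1)(1-a)<b$. Both remain summable after multiplication by $i$. □

**COROLLARY 5.4.** *There is a scheme, depending only on $d$ and $\alpha$, that satisfies (16) for every $m\in\mathcal H$ and has the following further property. If $m$ is Hölder with an exponent $\alpha'\in[\alpha,1]$, then (17) holds with $b=(D'+1)^2/((D'+1)^2+4D')$, where $D'=d/\alpha'$.*

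*Proof.* For $\alpha'=\alpha$ and for each rational $\alpha'\in[\alpha,1]$, form the types of §4 with $\alpha'$, $D'$, and $r=(D'+1)^2/(4D')$, keeping $B_i$ and $\omega_i$ unchanged. Use the combined countable list in the scheme above.

The proof of Theorem 4.2 uses of $B_i$ only that $\log B_i$ is of order $i$ and has bounded increments. The proofs of Lemma 5.2, (16), and (17) use of the trials only that theorem, the negligibility of irregularity, and the length bound $6B_i^2$. They therefore apply unchanged. Other values of $\alpha'$ follow by approximation from below. □

The next two theorems show that these results are sharp. Both concern independent standard Gaussian noise and allow arbitrary randomized schemes.

**THEOREM 5.5.** *Fix any scheme.*

(i) *For every positive sequence $a_n\to0$, there is $m\in\mathcal H$ with $\limsup_nL_n/(a_nn^\gamma)=\infty$ almost surely.*

(ii) *There is $m\in\mathcal H$ with $\liminf_n\log L_n/\log n\ge\theta$ almost surely.*

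**THEOREM 5.6.** *Let $\gamma\le a<1$, and suppose that a scheme has $EL_n=O(n^a)$ for every $m\in\mathcal H(1)$.*

(i) *There is $m\in\mathcal H(1)$ with $\liminf_n\log L_n/\log n\ge(D+1)(1-a)$ almost surely.*

(ii) *If $a=\gamma$, then for every positive summable sequence $(y_l)$ there is $m\in\mathcal H(1)$ with $EL_{2^l}\ge y_l2^{\gamma l}$ for all large $l$.*

*Remark.* Theorem 5.1 gives $\sum_l2^{-\gamma l}EL_{2^l}<\infty$. So a lower bound $y_l2^{\gamma l}$ can be forced on every scheme of minimax order, at all large dyadic times, exactly when $\sum_ly_l<\infty$.

## 6. Concluding remarks.

The scheme $\pi_\theta$ attains the best upper envelope and the best lower exponent on the same sample path. The two goals conflict only when moments are constrained.

To state the conflict precisely, call $(a,b)$ attainable if one scheme has, for every $m\in\mathcal H$, both $\|L_n\|_p=O(n^a)$ for all $p$ and (17) almost surely. For Gaussian noise and $a<1$, the closure of the attainable set is described by
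$$a\ge\gamma,\qquad b\ge\max\{\theta,\ (D+1)(1-a)\}.$$
This follows from Theorems 5.3, 5.5, and 5.6. Here $a<\gamma$ is excluded by Theorem 5.5(i) and Markov's inequality at dyadic times. For $d=1$, the sloping part of the boundary is the line that appears in Hadiji's cost of adaptation [8].

The bound (17) concerns random times and determines only an exponent. We have not determined the subpolynomial factor, nor the best value of $\liminf_n\log EL_n/\log n$.

## Appendix: Proofs of Theorems 5.5 and 5.6.

Distances are in the maximum norm, and complements are taken in $\mathbb R^d$.

*Proof of Theorem 5.5.* Let $\epsilon_0=1$, $0<\epsilon_j\le\epsilon_{j-1}/2$, and $\ell_j=\epsilon_j^{1/\alpha}$. Start with $Q_0=(0,1)^d$. The concentric half-size cube of $Q_{j-1}$ contains $K_j=\lfloor\ell_{j-1}/(2\ell_j)\rfloor^d$ disjoint open cubes of side $\ell_j$. Choose $Q_j$ uniformly among them, and set
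$$m(u)=\sum_{j\ge1}\epsilon_j\min\{1,\,4\operatorname{dist}(u,Q_j^c)/\ell_j\}.$$
The summands vary on disjoint regions. For $x>0$, those with $\ell_j\ge x$ therefore sum to a function with Lipschitz constant at most $4x^{\alpha-1}$, and the others sum to at most $2x^\alpha$. Hence $m\in\mathcal H(6)$. Outside $Q_j$ we have $g\ge\epsilon_j$.

Put $T_j=\lceil K_j\epsilon_j^{-2}j^{-4}\rceil$. Let $\mathcal B_j$ be the event that, for some $n\le T_j$, more than half of the first $n$ controls lie in $Q_j$. Condition on $Q_1,\dots,Q_{j-1}$, and let $P^0$ be the law of the process when the mean reward is the sum of the first $j-1$ terms.

In each dyadic range of times, at most four candidate cubes can hold a majority. So the average of $P^0(\mathcal B_j)$ over $Q_j$ is at most $4(1+\log_2T_j)/K_j$. Whatever the later cubes, the Kullback–Leibler divergence from $P^0$ to the true law up to time $T_j$ is at most $2\epsilon_j^2E^0N(Q_j)$, where $N(Q_j)$ counts visits to $Q_j$. Pinsker's and Jensen's inequalities give
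$$P(\mathcal B_j)\le\frac{4(1+\log_2T_j)}{K_j}+\Big(\frac{\epsilon_j^2T_j}{K_j}\Big)^{1/2}.$$
The last term is $O(j^{-2})$. Suppose the first is summable. Then the Borel–Cantelli lemma and Fubini's theorem give a fixed $m$ such that almost surely, for all large $j$,
$$L_n\ge\tfrac12\epsilon_j\min(n,T_j)\qquad\text{for all }n.\tag{18}$$

For (i), observe that $\epsilon_jT_j^{1-\gamma}\ge((\ell_{j-1}/4)^dj^{-4})^{1-\gamma}$, and that the right side does not depend on $\epsilon_j$. Choose each $\epsilon_j$ so small that $(1+\log_2T_j)/K_j\le j^{-2}$ and $\epsilon_jT_j^{1-\gamma}\ge ja_{T_j}$. Now apply (18) at $n=T_j$.

For (ii), put $\varrho=2D/(D+1)\ge1$, $x_j=j^2\varrho^j$, and $\epsilon_j=2^{-x_j}$. Then $x_j-x_{j-1}\ge(2j-1)\varrho^j$ and
$$\log_2K_j=D(x_j-x_{j-1})+O(1),$$
so the summability condition holds. With $r=(D+1)^2/(4D)$,
$$\log_2(\epsilon_jT_j)=\Big(\frac{D+1}2+o(1)\Big)x_j=(r+o(1))x_{j+1}.$$
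For $T_j\le n<T_{j+1}$ we have $x_{j+1}=O(\log n)$. Since $r(1-\theta)=\theta$, (18) gives
$$2L_n\ge\max(\epsilon_jT_j,\,n\epsilon_{j+1})\ge(\epsilon_jT_j)^{1-\theta}(n\epsilon_{j+1})^\theta=n^{\theta+o(1)}.\qquad\square$$

*Proof of Theorem 5.6.* In the uniform metric $\mathcal H(1)$ is complete, and $m\mapsto EL_n$ is continuous by Pinsker's inequality. By Baire's theorem there is a constant $C$ such that $EL_n\le Cn^a$ for all $n$ throughout a relative neighborhood of some $m_0$.

For small $\delta>0$ put $m_1=(1-\delta)\min(m_0,m_0^*-\delta)$ and $c=\delta/2$. Then $m_1$ attains its maximum throughout some cube $Q$. The neighborhood contains $m_1+c\psi$ for all $\psi\in\mathcal H(2)$ with $|\psi|\le1$.

Let $v_k\ge k^{-2}$ be summable, and put $\epsilon_k=2^{-k}$. Choose disjoint open slabs $Q_k$ across $Q$ with widths proportional to $v_k$, and set
$$m=m_1-c\sum_{k\ge1}\min\{\epsilon_k,\operatorname{dist}(\cdot,Q_k^c)^\alpha\}.$$
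The sum equals the supremum of its terms, so it belongs to $\mathcal H(1)$. For large $k$, the set $\{g=c\epsilon_k\}\cap Q_k$ contains at least $c'v_k\epsilon_k^{-D}$ disjoint open cubes of side $2(2\epsilon_k)^{1/\alpha}$.

Fix one such cube $G$, and let $P'$ be the law for the mean reward $m+c\operatorname{dist}(\cdot,G^c)^\alpha$. This function lies in the neighborhood, and under it every control outside $G$ loses at least $c\epsilon_k$. Let $n\ge2\epsilon_k^{-2}$, and let $A$ be the event that $G$ is visited at most $\epsilon_k^{-2}$ times by time $n$. Markov's inequality gives
$$P'(A)\le\frac{2Cn^{a-1}}{c\,\epsilon_k}.$$
The square of the likelihood ratio $dP/dP'$ is a mean-one $P'$-martingale times $\exp(\sum_t\Delta_t^2)$, where $\Delta_t$ is the difference of the two means at $U_t$. On $A$ this sum is at most $4$. By the Cauchy–Schwarz inequality, $P(A)^2\le e^4P'(A)$.

If at least half of the cubes are visited more than $\epsilon_k^{-2}$ times, the loss under $m$ is at least $c_1v_k\epsilon_k^{-D-1}$. Another use of Markov's inequality gives
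$$P\big(L_n<c_1v_k\epsilon_k^{-D-1}\big)\le C_1\big(n^{a-1}/\epsilon_k\big)^{1/2},\tag{19}$$
where $C_1$ does not depend on $(v_k)$. In both applications below, $n\ge2\epsilon_k^{-2}$ eventually, because $a\ge2/3$.

For (i), take $v_k=k^{-2}$, $n=2^l$, and the largest $k$ with $\epsilon_k\ge l^4n^{a-1}$. The probabilities in (19) are summable in $l$. So almost surely
$$\log_2L_{2^l}\ge(D+1)(1-a)l-O(\log l),$$
and monotonicity of $L_n$ gives the assertion.

For (ii), let $k(l)$ be the largest integer $k$ with $2^{-k}\ge4C_1^2\,2^{l(\gamma-1)}$. Choose a positive summable sequence $y_l'$ with $y'_l/y_l\to\infty$, and set
$$v_k=k^{-2}+\sum_{l:\,k(l)=k}y_l'.$$
Then (19) gives $EL_{2^l}\ge c_2y_l'2^{\gamma l}\ge y_l2^{\gamma l}$ for all large $l$. □
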